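# The price of not knowing the noise in the deconvolution of spherical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points drawn on a sphere of $\mathbb R^d$, $d\ge2$, are observed with additive errors. The center, the radius and the error distribution are unknown, and no auxiliary sample is available. The rates known so far for the density of the signal on the sphere are logarithmic. We prove that if the coordinates of the errors are independent and ordinary smooth of order $\gamma>1$, then the minimax quadratic risk over Sobolev classes of any regularity $\beta>0$ has exact order
$$n^{-\frac{2\beta}{2\beta+(d-1)(2\gamma+1)}}+n^{-\frac{2\beta}{2d\gamma-1}}.$$
We also prove that the first term is the minimax risk when the error distribution is known. Not knowing the noise therefore leaves the rate unchanged if and only if $\beta\ge\gamma-d/2$.

## 1 Introduction

We consider independent and identically distributed observations
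$$Y_i=X_i+\varepsilon_i,\qquad X_i=C+RU_i,\qquad i=1,\dots,n.\tag{1}$$
The vector $U_i$ has density $f$ with respect to the surface measure $\sigma$ of the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge2$. The noise $\varepsilon_i$ is independent of $U_i$ and has independent coordinates. The aim is to estimate $f$ when $C$, $R$ and the distribution of the noise are unknown.

For a known circle and known Gaussian noise, Goldenshluger [8] found that the minimax rate is logarithmic, and he obtained the same rate for several other types of errors. Capitao-Miniconi and Gassiat [2] showed that for $d=2$ the rate $(\log\log n/\log n)^{2\beta}$ remains attainable when both the circle and the noise are unknown. They left the case $d>2$ open. Their method comes from the general theory of deconvolution with unknown noise in [7], which was extended to singular signals in [3]. It estimates the characteristic function of the signal near the origin and continues it analytically. The resulting rates are logarithmic however favorable the noise is.

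These results suggest that the logarithm is imposed by the geometry, and that ignorance of the noise is free. We ask whether either statement remains true for ordinary smooth noise, such as Laplace noise. In other deconvolution models with unknown noise, polynomial rates have been obtained from a pure noise sample [11, 9] or from repeated measurements [10, 5] (see also [4]). Neither is available in (1), so the sphere itself has to reveal the noise at high frequencies.

For noise of order $\gamma$ and densities of regularity $\beta$, set
$$D_1=2\beta+(d-1)(2\gamma+1),\qquad D_2=2d\gamma-1,\qquad D=D_1\vee D_2 .$$
We prove the following, in every dimension and with no logarithmic factor.

- With unknown sphere and unknown noise, $f$ can be estimated at the rate $n^{-2\beta/D}$, see Theorem 1. The density may be unbounded and may vanish on large sets.
- This rate is minimax, even when the sphere is known, see Theorem 2.
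- With known sphere and known noise, the minimax rate is $n^{-2\beta/D_1}$, see Theorem 3. Only $d-1$ of the $d$ noise coordinates contribute to it.

Thus ignorance of the noise has a price exactly when $\beta<\gamma-d/2$. For a circle and noise of Laplace type ($\gamma=2$), the rate is $n^{-2\beta/(2\beta+5)}$ if $\beta\ge1$ and $n^{-2\beta/7}$ if $\beta\le1$. To our knowledge, these are the first polynomial rates for $f$ in model (1).

Our starting point is an observation used in [2] to estimate the radius: the characteristic function of a centered spherical signal is an eigenfunction of the Laplacian. We use this equation at all frequencies, as a constraint on the noise.

Section 2 defines the estimator and states the stability estimates on which it rests. Section 3 gives the minimax rate, and Section 4 treats known noise. Section 5 discusses limitations and open questions. The longer proofs are in Section 6, and Section 7 collects the facts on oscillatory integrals that they use.

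## 2 Identifiability and estimation method

### 2.1 Preliminaries

Write $\langle t\rangle=(1+|t|^2)^{1/2}$ and $\mathcal F\nu(t)=\int e^{it\cdot x}\nu(dx)$. A *dyadic* number is an element of $\{1,2,4,\dots\}$. Fix $\beta>0$, $\gamma>1$ and positive constants $C_{\max}$, $R_{\min}\le R_{\max}$, $L$, $(A_m)_{m\ge0}$. We make two assumptions.

**(H1)** $|C|\le C_{\max}$, $R\in[R_{\min},R_{\max}]$, and $f$ is a probability density with $\|f\|_{H^\beta(\mathbb S)}\le L$.

**(H2)** The coordinates of the noise are independent, and their characteristic functions $\varphi_1,\dots,\varphi_d$ satisfy
$$|\varphi_j(s)|\ge A_0^{-1}\langle s\rangle^{-\gamma},\qquad |\varphi_j^{(m)}(s)|\le A_m\langle s\rangle^{-\gamma-m}\qquad(s\in\mathbb R,\ m\ge0).$$

Assumption (H2) is ordinary smoothness in the sense of [6], with derivative bounds of the kind used in [12]. It defines a nonparametric class, which for suitable constants contains the Laplace and gamma distributions of order $\gamma$. It also fixes the location of the noise, any shift being absorbed in $C$.

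Let $\Theta$ be the set of parameters $\theta=(C,R,f,\varphi_1,\dots,\varphi_d)$ satisfying (H1) and (H2). It is compact when $f$ carries the $L^2$ topology and the $\varphi_j$ carry the $C^\infty_{\rm loc}$ topology. Constants implied by $\lesssim$ depend only on $d$, on $\Theta$, and on fixed auxiliary objects such as cutoff functions.

Let $\mu$ be the distribution of $RU_1$, and set
$$\Psi(t)=\Psi_{f,R}(t)=\int_{\mathbb S}e^{iRt\cdot\omega}f(\omega)\,\sigma(d\omega),\qquad \phi_j(s)=e^{iC_js}\varphi_j(s),\qquad\phi(t)=\prod_j\phi_j(t_j).$$
The characteristic function of $Y_1$ is $\psi=\psi_\theta=\phi\Psi$, and $(\Delta+R^2)\Psi=0$.

For $y\in\mathbb R^{d-1}$ with $|y|<R$, put $r=r(y)=\sqrt{R^2-|y|^2}$ and $F_\pm(y)=f(\pm r/R,y/R)/(R^{d-2}r)$. Then
$$\int g\,d\mu=\int_{|y|<R}\big[F_+(y)g(r,y)+F_-(y)g(-r,y)\big]dy.\tag{2}$$
For $v(x)=\int e^{i\tau x}\check v(\tau)d\tau$ with $\check v$ integrable, let $F_v=v(r)F_++v(-r)F_-$, extended by zero. By (2),
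$$\mathcal FF_v(s)=\int\check v(\tau)\Psi(\tau,s)\,d\tau,\qquad s\in\mathbb R^{d-1}.\tag{3}$$
We fix $w\in C_c^\infty(0,\infty)$ equal to $1$ on $[R_{\min}/\sqrt d,R_{\max}]$. Then $\|F_w\|_{H^\beta}\lesssim1$, and
$$R^{d-1}F_w(Ry)=f(\omega)/\omega_1\qquad\text{for }\omega=(\omega_1,y)\in\mathbb S,\ \omega_1\ge1/\sqrt d.\tag{4}$$
The $2d$ caps $\{\pm\omega_j\ge1/\sqrt d\}$ cover $\mathbb S$. Everything said about the first coordinate applies to the others.

### 2.2 Identifiability

Let $\theta,\tilde\theta\in\Theta$, and mark with a tilde the objects attached to $\tilde\theta$. Define
$$a_j=\phi_j/\tilde\phi_j,\quad a=\phi/\tilde\phi,\quad u_j=a_j'/a_j,\quad\rho=\tilde R^2-R^2,\quad h=|C-\tilde C|+|R-\tilde R|.$$
We have $a_j(0)=1$ and $u_j(-s)=-\overline{u_j(s)}$. By (H2), $a_j$ and $1/a_j$ are uniformly bounded, and for every $m\ge0$,
$$\Big|\frac{d^m}{ds^m}\big(u_j(s)-i(C_j-\tilde C_j)\big)\Big|\lesssim_m\langle s\rangle^{-1-m}.\tag{5}$$
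Since $(\psi-\tilde\psi)/\tilde\phi=a\Psi-\tilde\Psi$, the eigenvalue equations for $\Psi$ and $\tilde\Psi$ give
$$\mathcal E:=\frac1a(\Delta+\tilde R^2)\frac{\psi-\tilde\psi}{\tilde\phi}=\sum_j2u_j(t_j)\,\partial_j\Psi+\Big(\rho+\sum_j(u_j'+u_j^2)(t_j)\Big)\Psi.\tag{6}$$
The density $\tilde f$ does not appear on the right-hand side. This is what allows the noise to be controlled before the density.

**Lemma 1.** *(i) For every $z\in\mathbb C$, the function $s\mapsto\Psi(z,s)$ is not identically zero on $\mathbb R^{d-1}$. (ii) If $\psi_\theta=\psi_{\tilde\theta}$, then $\theta=\tilde\theta$.*

Lemma 1 adapts the arguments of [7] and [2]. We also need uniqueness for the linearization of (6).

**Lemma 2.** *Let $\theta\in\Theta$ and $\rho\in\mathbb R$, and let $u_1,\dots,u_d\in H^1_{\rm loc}(\mathbb R)$ have polynomial growth. If*
$$\sum_j\big(2u_j(t_j)\,\partial_j\Psi+u_j'(t_j)\Psi\big)+\rho\Psi=0\quad\text{on }\mathbb R^d,$$
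*then $u_1=\dots=u_d=0$ and $\rho=0$.*

### 2.3 Estimation method and stability

Fix $\chi_0\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $\sum_{\lambda\in2^{\mathbb Z}}\chi_0(t/\lambda)=1$ for $t\ne0$. For a bounded function $g$ and dyadic $k$, define the seminorms
$$S_k(g)=k^{\beta+(d-1)\gamma}\Big(\sum_j\int_{|t|\le k}|g(t)|^2\langle t_j\rangle^{-2}dt\Big)^{1/2},$$
$$T_k^{C,R}(g)=k^{d\gamma+(d-1)/2}\,\big\|t\mapsto\chi_0(t)\,e^{-ik(R|t|+C\cdot t)}g(kt)\big\|_{H^{-d}(\mathbb R^d)}.$$
The first emphasizes frequencies near the coordinate hyperplanes, where one noise coordinate is inactive. It will control the density. The second removes the main oscillation of a spherical signal and then averages over a whole shell. It will control the noise. The two seminorms account for $D_1$ and $D_2$ respectively.

Let $N_k(g,\theta)=S_k(g-\psi_\theta)+T_k^{C,R}(g-\psi_\theta)$, where $(C,R)$ is that of $\theta$. Let $\hat\psi_n(t)=n^{-1}\sum_{l=1}^ne^{it\cdot Y_l}$ and $K_n=n^{1/D}$. We define $\hat\theta$ as a measurable minimizer over $\Theta$ of the continuous contrast
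$$M_n(\theta)=\max_{k\le K_n\text{ dyadic}}(K_n/k)^{\beta+1/2}N_k(\hat\psi_n,\theta).$$
Its components are written $\hat f$, $\hat\phi_j$, and so on.

For dyadic $K$, say that $\theta$ and $\tilde\theta$ are *$K$-close* if some bounded function $g$ satisfies
$$N_k(g,\theta)\vee N_k(g,\tilde\theta)\le(k/K)^{\beta+1/2}\qquad\text{for all dyadic }k\le K.$$
The next two propositions are deterministic. The first is the main step of the paper.

**Proposition 1.** *If $\theta,\tilde\theta\in\Theta$ are $K$-close, then $|C-\tilde C|\lesssim K^{-1}$, $|R-\tilde R|\lesssim K^{-(1\vee\beta)}$, and*
$$|a_j(s)-1|\lesssim(\langle s\rangle/K)^\beta\qquad\text{for all }s\in\mathbb R\text{ and all }j.$$

**Proposition 2.** *If $\theta,\tilde\theta\in\Theta$ are $K$-close, then $\|f-\tilde f\|_2\lesssim K^{-\beta}$.*

## 3 Convergence rates of the estimators

### 3.1 The estimators of the density and of the noise

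**Theorem 1.** *For all $d\ge2$, $\beta>0$, $\gamma>1$ and $n\ge1$,*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\Big[\|\hat f-f\|_2^2+\max_j\sup_{s\in\mathbb R}\langle s\rangle^{-2\beta}\Big|\frac{\phi_j(s)}{\hat\phi_j(s)}-1\Big|^2\Big]\lesssim n^{-2\beta/D}.$$

*Proof.* Since $\mathbb E|\hat\psi_n(t)-\psi(t)|^2\le1/n$, we have $\mathbb E\,S_k(\hat\psi_n-\psi)^2\lesssim k^{D_1}/n$.

Let $H$ be the Fourier transform of $\chi_0(t)e^{-ik(R|t|+C\cdot t)}$, so that $\|H\|_2\lesssim1$. The Fourier transform at $\xi$ of the function inside $T_k^{C,R}(\hat\psi_n-\psi)$ is the centered empirical mean of the variables $H(kY_l+\xi)$. Because $\gamma>1$, the density of $Y_1$ is uniformly bounded. This mean therefore has variance $\lesssim k^{-d}/n$. Integrating against $\langle\xi\rangle^{-2d}d\xi$ gives $\mathbb E\,T_k^{C,R}(\hat\psi_n-\psi)^2\lesssim k^{D_2}/n$.

Let $W=M_n(\theta)$ for the true parameter $\theta$. Since $D>2\beta+1$,
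$$\mathbb EW^2\lesssim\sum_{k\le K_n\text{ dyadic}}(K_n/k)^{2\beta+1}(k/K_n)^D\lesssim1.$$
Put $K^*=K_n(1+W)^{-1/(\beta+1/2)}$. Suppose $K^*\ge1$, and let $K$ be the largest dyadic number not exceeding $K^*$. As $M_n(\hat\theta)\le W$, the parameters $\theta$ and $\hat\theta$ are $K$-close, with $g=\hat\psi_n$. By Propositions 1 and 2, the loss is
$$\lesssim(K^*)^{-2\beta}\le K_n^{-2\beta}(1+W)^2 .$$
This also holds when $K^*<1$, because the loss is bounded. Taking expectations ends the proof. ∎

### 3.2 The minimax rate

**Theorem 2.** *There exist $L^0$ and $(A_m^0)_{m\ge0}$, depending only on $d,\beta,\gamma,R_{\max}$, with the following property. If $L\ge L^0$ and $A_m\ge A_m^0$ for all $m$, then for every fixed $(C,R)$ allowed by (H1),*
$$\liminf_{n\to\infty}\ n^{2\beta/D}\inf_{\check f}\ \sup_{f,\varphi_1,\dots,\varphi_d}\mathbb E_\theta\|\check f-f\|_2^2>0 .$$
*The infimum is over all estimators, and the supremum is over (H1) and (H2).*

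The proof is in Section 6.5. The exponent $D_2$ arises as follows. Multiply each $\varphi_j$ by $1+\kappa$ on a band of frequencies of order $k$, and divide an oscillation of $f$ at frequency $k$ by $(1+\kappa)^{d-1}$. If $f$ is supported near the diagonal direction, the two changes cancel near every coordinate hyperplane. They can be detected only where all $d$ noise coordinates damp the signal, and this requires $n\gtrsim k^{2d\gamma-1}$.

Trading a change in the noise against a change in the signal is the idea behind Neumann's lower bound [11]. Here the modified signal must also stay on the sphere.

## 4 When the noise distribution is known

Let $q$ be the density with characteristic function $(1+s^2)^{-\gamma/2}$. For $\gamma=2$ it is the Laplace density.

**Theorem 3.** *Suppose that $C$, $R$ and the noise distribution are known. There is an estimator whose quadratic risk is $\lesssim n^{-2\beta/D_1}$, uniformly over $\Theta$. If $L\ge L^0$ and each noise coordinate has density $q$, then the maximum risk over (H1) of every estimator is $\gtrsim n^{-2\beta/D_1}$ for large $n$.*

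*Proof of the upper bound.* Following (3), estimate $\mathcal FF_w(s)$ by
$$\mathbf 1_{|s|\le K}\int\check w(\tau)\frac{\hat\psi_n(\tau,s)}{\phi(\tau,s)}\,d\tau .$$
The function $\check w$ decays rapidly, and $|1/\phi(\tau,s)|\lesssim\langle\tau\rangle^\gamma\langle s\rangle^{(d-1)\gamma}$. So the integrated variance is $\lesssim K^{(d-1)(2\gamma+1)}/n$, while the integrated squared bias is $\lesssim K^{-2\beta}$. Take $K=n^{1/D_1}$ and use (4) on each of the $2d$ caps. ∎

The lower bound is proved in Section 6.5. Since $D_2>D_1$ is equivalent to $\beta<\gamma-d/2$, Theorems 1–3 give the announced threshold. The sphere is known in both Theorem 2 and Theorem 3, so the loss below the threshold is due to the noise alone.

## 5 Discussion

The logarithmic rate of [2] holds over a noise class that contains Gaussian distributions, so it does not conflict with Theorem 1. Our results show that, for ordinary smooth noise, the sphere carries enough information to estimate the noise up to a polynomially large frequency. They also show that this information is insufficient to recover the known-noise rate for rough densities.

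Our estimator depends on $\beta$, $\gamma$ and the constants defining $\Theta$, and we do not address adaptation or computation. The constants in Proposition 1 come from a compactness argument and are not explicit.

Two further questions remain. The lower bound involving $D_2$ uses densities that vanish near the coordinate hyperplanes, and the rate may be faster for densities bounded away from zero. The upper bound uses the derivative estimates in (H2), and we do not know the exact rate without them.

## 6 Proofs

### 6.1 Proof of Lemma 1

By (2), $\Psi(z,\cdot)$ is the Fourier transform of $F_+e^{izr}+F_-e^{-izr}$. If it vanishes, then $e^{2izr(y)}$ is a negative real number for almost every $y$ with $F_+(y)+F_-(y)>0$. This forces $\mathrm{Re}(z)\,r(y)\in\pi/2+\pi\mathbb Z$, which confines $y$ to a null set. This proves (i).

If $\psi=\tilde\psi$, then $\tilde\Psi=a\Psi$. Hence $a_1=\tilde\Psi(\cdot,0)/\Psi(\cdot,0)$ extends meromorphically to $\mathbb C$, and for every real $s$,
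$$\tilde\Psi(z,s)=a_1(z)\,a(0,s)\,\Psi(z,s).$$
Given $z$, part (i) and analyticity in $s$ provide a real $s$ with $\Psi(z,s)\tilde\Psi(z,s)\ne0$. So $a_1$ has neither zeros nor poles. It is a quotient of entire functions of order at most one, so Hadamard's theorem gives $a_1(z)=e^{cz}$. Since $a_1$ is bounded on $\mathbb R$, $c$ is imaginary.

The same holds for each $a_j$, so $\tilde\mu$ is a translate of $\mu$. Two distinct spheres meet in a null set. Thus the translation is zero, $(R,f)=(\tilde R,\tilde f)$, and $a=1$. Finally, (5) gives $C=\tilde C$. ∎

### 6.2 Proof of Lemma 2

Let $\alpha_j$ be the tempered distribution whose Fourier transform is a primitive of $u_j$. The equation says that
$$(R^2-|x|^2)\sum_j\alpha_j*_j\mu+\rho\mu=0,$$
where $*_j$ is convolution in the $j$-th variable. We first show that $\alpha=\alpha_1$ is supported in $\{0\}$.

Let $m$ be the maximum of $x_1$ on the support of $\mu$. On $\{x_1>m\}$, only the term containing $\alpha_1$ remains. Test it against products $g_1(x_1)g_2(y)$, with $g_1$ in a countable dense family, and use (2). For almost every $y$ we get
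$$(r^2-x^2)\big[F_+(y)\,\alpha(x-r)+F_-(y)\,\alpha(x+r)\big]=0\quad\text{on }\{x>m\}.\tag{7}$$
Let $E$ be the set of such $y$ with $F_+(y)+F_-(y)>0$. It has positive measure, so $r(E)$ contains a compact set of positive measure.

Suppose that the germ of $\alpha$ at $+\infty$ is nonzero. By (7), for $y\in E$ both $F_\pm(y)$ are positive, and translation by $2r(y)$ multiplies the germ by a negative number. The translations that multiply the germ by a positive number form a group, which contains $2r(E)-2r(E)$. By Steinhaus's theorem this group contains a neighborhood of $0$, so it is $\mathbb R$. This is a contradiction. Hence the support of $\alpha$ is bounded above.

Suppose that this support has maximum $b>0$. For $y\in E$, let $x(y)=r$ if $F_+(y)>0$, and $x(y)=-r$ otherwise. The point $x(y)+b$ belongs to the support of the bracket in (7). If it exceeds $m$, it must be a root of $r^2-x^2$, which forces $2r(y)=b$. Thus $x(y)\le m-b$ for almost every $y\in E$, contradicting the definition of $m$.

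So $\alpha$ is supported in $(-\infty,0]$, and by symmetry in $\{0\}$. The same argument applies to every $\alpha_j$, so every $u_j$ is a polynomial.

Suppose they are not all zero. Let $p$ be their largest degree, and let $c_j$ be the coefficient of $s^p$ in $u_j$. Note that
$$\partial_j\Psi_{f,R}=iR\,\Psi_{\omega_jf,R}.\tag{8}$$
Evaluate the equation at $kt$, multiply by $k^{-p}E_k(t)$, with $E_k$ as in Section 7, and let $k\to\infty$. Lemma 4 gives
$$\Big(2iR\sum_jc_j\omega_j^{p+1}+\rho\,\mathbf 1_{p=0}\Big)f(\omega)=0\quad\text{for almost every }\omega\in\mathbb S.$$
The first factor is analytic and vanishes on a set of positive measure, so it vanishes on $\mathbb S$. Evaluating it at the basis vectors and their opposites gives $c_j=0$ for all $j$, a contradiction. Therefore all $u_j$ vanish, and then $\rho=0$. ∎

### 6.3 Proof of Proposition 1

We argue by contradiction after rescaling at the worst scale, as in Simon's proof of the Schauder estimates [13].

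Let $I_1=[-1,1]$, and $I_k=\{k/2<|s|\le k\}$ for dyadic $k\ge2$. Define $e(k)\ge0$ by
$$e(k)^2=k^2\rho^2+k\sum_j\int_{I_k}\big(|u_j|^2+|u_j'|^2\big).$$
By (5), there are constants $c_1,c_2>0$ such that
$$c_1kh-c_2\le e(k)\le c_2(kh+1).\tag{9}$$
Fix a constant $B$ that exceeds all possible values of $h$ and satisfies $c_1B/2-c_2>1$. For $\kappa\in(0,1)$ and $K\ge1/\kappa$, let $K_0$ be the largest dyadic number not exceeding $\min(\kappa K,B/h)$.

**Claim.** *There is $\kappa$ such that, for every $K\ge1/\kappa$ and every $K$-close pair, $e(k)\le(k/K_0)^\beta$ for all dyadic $k\le K_0$.*

**Step 1: the claim implies the proposition.** We may assume $K\ge1/\kappa$, since otherwise the bounds are trivial. If $2K_0>B/h$, then (9) gives $e(K_0)>1$, contrary to the claim. Hence $2K_0>\kappa K$. It follows that $h\le B/K_0\lesssim K^{-1}$ and $|\rho|\le e(1)\lesssim K^{-\beta}$.

Moreover $\int_{I_k}|u_j|\lesssim e(k)$. Summing over dyadic $k$ and using $a_j'=u_ja_j$ gives the bound on $a_j(s)-1$ for $|s|\le K_0$. For $|s|>K_0$ it follows from the boundedness of $a_j$.

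**Step 2: choice of the scale.** Suppose the claim fails along a sequence with $\kappa\to0$. We omit the index of the sequence and pass to subsequences freely. We may assume $\theta\to\theta_\infty$ and $\tilde\theta\to\tilde\theta_\infty$.

Let $k$ maximize $e(k)k^{-\beta}$ over dyadic $k\le K_0$, and put $\epsilon=e(k)$. Then
$$kh\le B,\qquad (k/K_0)^\beta<\epsilon\lesssim1 .$$
For every $\lambda\in2^{\mathbb Z}$ with $\lambda k\ge1$,
$$e(\lambda k)\lesssim(\lambda^\beta+\lambda^{\beta+1})\,\epsilon.\tag{10}$$
Indeed, if $\lambda k\le K_0$ this follows from the choice of $k$. Otherwise $\lambda>1$, (9) gives $e(\lambda k)\lesssim\lambda$, and $\epsilon>\lambda^{-\beta}$.

Put $\delta=\min(1/2,1/(2\beta))$. For fixed $\lambda$ with $\lambda k\ge1$, we eventually have $\lambda k\le K$, and then
$$N_{\lambda k}(g,\theta)+N_{\lambda k}(g,\tilde\theta)\le2(\lambda\kappa k/K_0)^{\beta+1/2}=o(\epsilon^{1+\delta}).\tag{11}$$
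We may assume that $k$ is either constant or tends to infinity. In both cases we shall obtain $e(k)=o(\epsilon)$, which is absurd.

**Step 3: the case where $k$ is constant.** By (11) and the definition of $S_{\lambda k}$, we have $\psi-\tilde\psi=o(\epsilon^{1+\delta})$ in $L^2_{\rm loc}$. Lemma 1 gives $\theta_\infty=\tilde\theta_\infty$, so $u_j\to0$ locally uniformly. Since $\psi-\tilde\psi$ is bounded in $C^\infty_{\rm loc}$, fact (V) of Section 7 gives $\psi-\tilde\psi=o(\epsilon)$ in $C^2_{\rm loc}$. Hence $\mathcal E=o(\epsilon)$ locally uniformly.

By (10), $u_j/\epsilon$ converges weakly in $H^1_{\rm loc}$, and locally uniformly, to a function of polynomial growth. Also $\rho/\epsilon$ converges, and $u_j^2/\epsilon\to0$ locally uniformly. Divide (6) by $\epsilon$ and pass to the limit. Lemma 2 shows that all these limits are zero. Returning to (6), we obtain on the cube $[-k,k]^d$
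$$\int|\Psi_\infty|^2\Big|\sum_ju_j'(t_j)/\epsilon\Big|^2dt\to0 .$$
Each cross term tends to zero, being a fixed Hilbert–Schmidt form evaluated at two weakly null sequences. So each diagonal term tends to zero as well.

By Lemma 1(i) and analyticity, the integral of $|\Psi_\infty|^2$ over the variables other than $t_j$ is a positive continuous function of $t_j$. Hence $u_j'=o(\epsilon)$ in $L^2[-k,k]$, and $e(k)=o(\epsilon)$.

**Step 4: a limit equation when $k\to\infty$.** Write $\omega=t/|t|$ and $\mathcal O=(\mathbb R\setminus\{0\})^d$, and define
$$U_j(s)=ku_j(ks),\qquad V_j=U_j'/k,\qquad Z(t)=k\rho+\sum_j\big(2iR\,\omega_jU_j(t_j)+V_j(t_j)\big).$$
We have $k|\rho|\le\epsilon$. On compact subsets of $\mathbb R\setminus\{0\}$, (10) shows that $U_j$ and $V_j$ are $O(\epsilon)$ in $L^2$. By (5) and $kh\le B$, the $U_j$ are bounded there in every $C^m$. Thus, by (V), $Z=O(\epsilon^{1-\delta})$ in every $C^m$ on compact subsets of $\mathcal O$.

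Fix a nonnegative $\chi\in C_c^\infty(\mathcal O)$. We evaluate in two ways the integral
$$J=\int\chi(t)\,\overline{Z(t)}\,E_k(t)\,k\,\mathcal E(kt)\,dt .$$
First, (6) and (8) give
$$k\,\mathcal E(kt)=\sum_j2iR\,U_j(t_j)\Psi_{\omega_jf,R}(kt)+\Big(k\rho+\sum_j(V_j+U_j^2/k)(t_j)\Big)\Psi_{f,R}(kt).$$
Here $U_j^2/k=o(\epsilon)$ in $L^2_{\rm loc}(\mathbb R\setminus\{0\})$. Expand $J/\epsilon^2$ and apply Lemma 4 to each term. This yields
$$J=\int\chi\,f_\infty(\omega)\,|Z|^2dt+o(\epsilon^2).\tag{12}$$

Second, use the definition of $\mathcal E$ and integrate by parts. Let $b(t)=\chi(t)\overline{Z(t)}\,|t|^{(d-1)/2}/a(kt)$, which is $O(\epsilon^{1-\delta})$ in every $C^m$. We have
$$k(k^{-2}\Delta+\tilde R^2)\big(e^{-ikR|t|}b\big)=e^{-ikR|t|}\Big(k\rho b-2iR\,\omega\cdot\nabla b-iR\frac{d-1}{|t|}b+\frac{\Delta b}{k}\Big).$$
On the support of $\chi$, the function $k^{-d\gamma}e^{ikC\cdot t}/\tilde\phi(kt)$ is bounded in every $C^m$. Therefore
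$$J=k^{d\gamma+(d-1)/2}\int(\psi-\tilde\psi)(kt)\,e^{-ik(R|t|+C\cdot t)}\,b_1(t)\,dt,$$
where $b_1$ is supported in the support of $\chi$ and $\|b_1\|_{H^d}\lesssim\epsilon^{1-\delta}$.

Write $\psi-\tilde\psi=(g-\tilde\psi)-(g-\psi)$. In the term containing $g-\tilde\psi$, replace $(C,R)$ by $(\tilde C,\tilde R)$ in the exponential. Since $kh\le B$, this multiplies $b_1$ by a function bounded in every $C^m$. Now insert the partition of unity $\chi_0(t/\lambda)$, of which only a fixed finite number of terms contribute. By duality and (11),
$$J=O(\epsilon^{1-\delta})\,o(\epsilon^{1+\delta})=o(\epsilon^2).$$

Choose a compact set $\Omega\subset\mathbb S\cap\mathcal O$ of positive measure, contained in one orthant, on which $f_\infty$ is bounded away from zero. To simplify notation, take this orthant to be the positive one. Let $\Gamma=\{\lambda\omega:\lambda>0,\ \omega\in\Omega\}$. Comparing with (12), we have proved that
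$$Z/\epsilon\to0\quad\text{in }L^2\text{ on every compact subset of }\Gamma.\tag{13}$$

**Step 5: conclusion when $k\to\infty$.** We may assume that $U_j/\epsilon$ converges weakly in $L^2_{\rm loc}(0,\infty)$ to some $U_j^\infty$, and that $k\rho/\epsilon\to\rho^\infty$. The sequence $V_j/\epsilon=(U_j/\epsilon)'/k$ is bounded in $L^2_{\rm loc}$ and tends to zero as a distribution, so it is weakly null. With $P_j(s)=2iR_\infty sU_j^\infty(s)$, (13) gives
$$\sum_jP_j(t_j)+\rho^\infty|t|=0\quad\text{almost everywhere on }\Gamma.$$

Let $\eta\in C_c^\infty(0,\infty)$ be a probability density, and let $P_j^\eta(s)=\int P_j(\lambda s)\eta(\lambda)d\lambda$. Since $\Gamma$ is a cone, the smooth function
$$\sum_jP_j^\eta(t_j)+\rho^\infty|t|\int\lambda\eta(\lambda)d\lambda$$
vanishes almost everywhere on $\Gamma$. So do all its derivatives, by the Lebesgue density theorem. Applying $\partial_1\partial_2$ gives $\rho^\infty=0$. Applying $\partial_j$ then shows that $(P_j^\eta)'(t_j)=0$ along a whole ray of $\Gamma$, so $P_j^\eta$ is constant on $(0,\infty)$. Letting $\eta$ concentrate at $1$ shows that $P_j$ is constant.

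On the other hand, (10) gives $\lambda\int_{\lambda/2}^\lambda|U_j^\infty|^2\lesssim\lambda^{2\beta}$ for $\lambda\in2^{-\mathbb N}$. Letting $\lambda\to0$ shows that this constant is zero. Thus $k\rho=o(\epsilon)$, and all the sequences $U_j/\epsilon$ and $V_j/\epsilon$ are weakly null.

Fix $j$, and expand $\int|Z/\epsilon|^2$ over $\Gamma_j=\Gamma\cap\{1/2\le t_j\le1\}$. Terms involving two different coordinates tend to zero, as in Step 3. By (13),
$$\int_{\Gamma_j}\big|2iR\,\omega_jU_j(t_j)+V_j(t_j)\big|^2dt=o(\epsilon^2).$$
The sections of $\Gamma_j$ at fixed $t_j$ are dilates of one set of positive measure, on which $\omega_j$ is not almost everywhere constant. The left-hand side is therefore $\gtrsim\int_{1/2}^1(|U_j|^2+|V_j|^2)$. The symmetry of $u_j$ gives the same bound on $[-1,-1/2]$. Finally,
$$e(k)^2=k^2\rho^2+\sum_j\int_{1/2<|s|\le1}\big(|U_j|^2+|V_j|^2\big)=o(\epsilon^2).$$
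This contradiction proves the claim. ∎

### 6.4 Proof of Proposition 2

Define $v$ by $\check v=\check w/a_1$. Proposition 1 gives $\|v-w\|_\infty\lesssim K^{-\beta}$. From (3) and $\tilde\Psi=a\Psi+(\tilde\psi-\psi)/\tilde\phi$,
$$\mathcal F(\tilde F_v-F_w)(s)=\big(a(0,s)-1\big)\mathcal FF_w(s)+\int\check w(\tau)\frac{(\tilde\psi-\psi)(\tau,s)}{a_1(\tau)\tilde\phi(\tau,s)}d\tau .$$
We bound both terms in $L^2(\{|s|\le K/2\})$.

By Proposition 1, the first term has norm $\lesssim K^{-\beta}\|F_w\|_{H^\beta}$. In the second, the range $|\tau|>K/2$ contributes less than any power of $1/K$, because $\check w$ decays rapidly. By Cauchy–Schwarz, the remaining range contributes
$$\lesssim K^{(d-1)\gamma}\Big(\int_{|t|\le K}|\tilde\psi-\psi|^2\langle t_1\rangle^{-2}dt\Big)^{1/2}\le K^{-\beta}S_K(\tilde\psi-\psi)\le2K^{-\beta}.$$

Let $\Pi$ be convolution with $K^{d-1}\eta(K\cdot)$, where $\mathcal F\eta$ is smooth, supported in $\{|s|\le1/2\}$, and equal to $1$ near $0$. The bounds above and the regularity of $F_w$ and $\tilde F_w$ give
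$$\|\Pi(\tilde F_v-F_w)\|_2+\|F_w-\Pi F_w\|_2+\|\tilde F_w-\Pi\tilde F_w\|_2\lesssim K^{-\beta}.$$

It remains to compare $\tilde F_v$ with $\tilde F_w$. Let $\mathcal D\subset\mathcal D'$ be the centered balls of radii $\tilde R\sqrt{1-1/d}$ and $\tilde R\sqrt{1-1/(2d)}$. We have
$$|\tilde F_v-\tilde F_w|\lesssim K^{-\beta}(\tilde F_++\tilde F_-).$$
The function $\tilde F_++\tilde F_-$ has integral one and is bounded in $L^2(\mathcal D')$. The kernel of $\Pi$ is bounded in $L^1$, and it is uniformly bounded at any fixed distance from the origin. Splitting the function according to $\mathcal D'$ and its complement gives $\|\Pi(\tilde F_v-\tilde F_w)\|_{L^2(\mathcal D)}\lesssim K^{-\beta}$. Hence
$$\|\tilde F_w-F_w\|_{L^2(\mathcal D)}\lesssim K^{-\beta}.$$

Finally, $F_w$ is supported in a fixed ball. Interpolation between $L^2$ and $H^1$, followed by Proposition 1, gives
$$\|R^{d-1}F_w(R\,\cdot)-\tilde R^{d-1}F_w(\tilde R\,\cdot)\|_2\lesssim|R-\tilde R|^{1\wedge\beta}\lesssim K^{-\beta}.$$
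By (4), $f-\tilde f$ has $L^2$ norm $\lesssim K^{-\beta}$ on the cap $\{\omega_1\ge1/\sqrt d\}$. The other caps are treated in the same way. ∎

### 6.5 Proof of the lower bounds in Theorems 2 and 3

We may take $C=0$. The notation $O(k^{-\infty})$ means $O(k^{-m})$ for every $m$.

The density $q$ is a multiple of $|x|^{(\gamma-1)/2}\mathsf K_{(\gamma-1)/2}(|x|)$, where $\mathsf K$ is the modified Bessel function of the second kind. Since $\gamma>1$,
$$q(x)\asymp\langle x\rangle^{\gamma/2-1}e^{-|x|}.\tag{14}$$
Put $\mathbf q=q^{\otimes d}$ and $\varpi(t)=\prod_j\langle t_j\rangle^{-2\gamma}$.

**Lemma 3.** *Let $\nu_0$ be a probability measure and $\nu_1$ a finite signed measure, both supported in a fixed ball. Let $p_i=\mathbf q*\nu_i$. Then*
$$\int\frac{(p_1-p_0)^2}{p_0}\lesssim\int|\mathcal F(\nu_1-\nu_0)|^2\,\varpi .$$

*Proof.* By (14), $1/p_0(y)\lesssim\sum_\lambda e^{2\lambda\cdot y}$, where $\lambda$ ranges over $\{\pm3/4\}^d$. With $\nu=\nu_1-\nu_0$, we have
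$$e^{\lambda\cdot y}(p_1-p_0)=(e^{\lambda\cdot y}\mathbf q)*(e^{\lambda\cdot y}\nu),\qquad|\mathcal F(e^{\lambda\cdot y}\mathbf q)|^2\lesssim\varpi .$$
Since $\nu$ is supported in a fixed ball, $\mathcal F(e^{\lambda\cdot y}\nu)$ is the convolution of $\mathcal F\nu$ with a fixed Schwartz function. This convolution is bounded on $L^2(\varpi)$, because $\varpi(t)\lesssim\langle s\rangle^{2d\gamma}\varpi(t-s)$. Plancherel's formula concludes. ∎

**A common construction.** Define the double cone
$$\Gamma_0=\big\{\lambda v:\lambda\in\mathbb R,\ \max_j|v_j-1|\le1/(8d)\big\}.$$
Let $f_0$ be a smooth probability density on $\mathbb S$, supported in the interior of $\Gamma_0$ and in the positive orthant. Let $\mu_0$ be the corresponding distribution of $RU_1$, and $\Psi_0=\mathcal F\mu_0$. Put $G_k=\Gamma_0\cup[-k/32,k/32]^d$. By (II) in Section 7,
$$\sup_{t\notin G_k}|\Psi_0(t)|+\int_{\mathbb R^d\setminus G_k}|\Psi_0|^2=O(k^{-\infty}).\tag{15}$$
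Let $\Xi=\{\xi\in\mathbb R^d:\xi_1=0,\ \max_j|\xi_j-(j-1)|\le1/8\}$. We use two geometric facts.

**(a)** If $t\in G_k$ and $\min_j|t_j|\le k/64$, then $\max_j|t_j|\le k/32$.

**(b)** If $\xi\in\Xi$, $t\in\pm k\xi+G_k$ and $|t_i|\le k/8$, then $k/8<|t_j|\le2dk$ for all $j\ne i$.

Fact (a) holds because the coordinates of a point of $\Gamma_0$ agree within a factor $2$. For (b), write $t=\pm k\xi+x$ with $x\in G_k$. Then $|x_i|\le dk$, which implies $|x_i-x_j|\le k/3$. Since $3/4\le|\xi_i-\xi_j|\le d-3/4$, we get $5k/12\le|t_i-t_j|\le dk$, and (b) follows. In particular, (b) shows that $\pm k\xi\notin G_k$.

For a bounded function $H$ on $\mathbb R^d$, write $f_{[H]}$ for the function $f_0(\omega)(1+H(R\omega))$ divided by its integral. Below, $H$ is always a superposition of waves $e^{\pm ik\xi\cdot x}$ with $\xi\in\Xi$, of total mass polynomial in $k$. By (15), the normalizing constant is then $1+O(k^{-\infty})$. Its derivatives of order $m$ are $O(k^{m-\beta})$. So for large $k$, $f_{[H]}$ is a probability density, and by interpolation its $H^\beta$ norm is bounded by a constant $L^0$.

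**The bound $n^{-2\beta/D_1}$.** View $\Xi$ as a cube of $\mathbb R^{d-1}$. Let $\eta\ne0$ be a real Schwartz function whose Fourier transform is supported in $\Xi\cup(-\Xi)$. For a large fixed $T$, the Gram matrix of the translates $\eta(\cdot-Tl)$, $l\in\mathbb Z^{d-1}$, is diagonally dominant. These translates thus form a Riesz sequence.

Choose a ball $\mathcal D\subset\mathbb R^{d-1}$ such that $f_0(r(y)/R,y/R)$ is bounded away from zero on the concentric ball of double radius. Let $\Lambda=\{l:Tl/k\in\mathcal D\}$, so that $|\Lambda|\asymp k^{d-1}$. For $\tau\in\{0,1\}^\Lambda$ and a small fixed $\kappa>0$, put
$$H_\tau(x_1,y)=\sum_{l\in\Lambda}\tau_l\,\eta(ky-Tl),\qquad f_\tau=f_{[\kappa k^{-\beta}H_\tau]} .$$
The functions $H_\tau$ are uniformly bounded, and their $L^2(\mathbb R^{d-1})$ norm outside the doubled ball is $O(k^{-\infty})$. By the Varshamov–Gilbert lemma and the Riesz property, we can select $2^{|\Lambda|/8}$ of the $f_\tau$, including $f_0$, at mutual $L^2$ distance $\gtrsim\kappa k^{-\beta}$.

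The function $\mathcal F(H_\tau\mu_0)$ is a superposition of translates $\Psi_0(\cdot\pm k\xi)$, $\xi\in\Xi$, of total mass $\lesssim k^{d-1}$. By (b) and (15), its $L^2$ norm is $O(k^{-\infty})$ on the set where at least two of the $|t_j|$ are at most $k/8$. Off this set,
$$\varpi(t)\lesssim k^{-2(d-1)\gamma}\sum_j\langle t_j\rangle^{-2\gamma}.$$
By (I) in Section 7, $\mathcal F(H_\tau\mu_0)$ has bounded $L^2$ norm on every hyperplane $\{t_j=\text{const}\}$. Take the noise density $\mathbf q$. Lemma 3 shows that the $\chi^2$ divergence of the observation law under $f_\tau$ from that under $f_0$ is
$$\lesssim\kappa^2k^{-2\beta-2(d-1)\gamma}+O(k^{-\infty}).$$
With $k=n^{1/D_1}$, the Kullback divergence for $n$ observations is $\lesssim\kappa^2|\Lambda|+o(1)$. For small $\kappa$, Theorem 2.5 of [15] gives a risk $\gtrsim k^{-2\beta}$. This proves the lower bound in Theorem 3, and the part of Theorem 2 involving $D_1$.

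**The bound $n^{-2\beta/D_2}$.** Let $\zeta\in C_c^\infty(\mathbb R)$ be real and even, equal to $0$ on $[-1/16,1/16]$ and to $1$ on $\{1/8\le|s|\le2d\}$. Multiply the inverse Fourier transform of $\zeta(\cdot/k)$ by a fixed cutoff, supported in $[-1,1]$ and equal to $1$ near $0$. Then subtract the multiple of this cutoff that makes the integral zero. The resulting real function $b_k$ is supported in $[-1,1]$ and satisfies
$$\int b_k=0,\qquad\|b_k\|_1\lesssim1,\qquad\mathcal Fb_k-\zeta(\cdot/k)=O(k^{-\infty})\text{ in the Schwartz space}.$$
By (14), $|q*b_k|\lesssim q$. So for small $\kappa>0$, $q_1=q+\kappa\,q*b_k$ is a probability density. Its characteristic function is $(1+s^2)^{-\gamma/2}(1+\kappa\mathcal Fb_k(s))$. Both $q$ and $q_1$ satisfy (H2) with constants $A_m^0$ that do not depend on $k$.

Let $\xi=(0,1,\dots,d-1)$, $H(x)=\cos(k\xi\cdot x)$ and $\lambda=(1+\kappa)^{d-1}$. We compare two hypotheses:

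- the density is $f_{[\lambda k^{-\beta}H]}$ and the noise density is $q^{\otimes d}$;
- the density is $f_{[k^{-\beta}H]}$ and the noise density is $q_1^{\otimes d}$.

Since $\|f_0H(R\,\cdot)\|_2^2\to\|f_0\|_2^2/2$, the two densities on the sphere are at distance $\gtrsim\kappa k^{-\beta}$.

The two observation densities have the form $\mathbf q*\nu_0$ and $\mathbf q*\nu_1$ of Lemma 3. Here $\nu_0$ is the first signal distribution, and $\nu_1$ is the second one convolved with $(\delta_0+\kappa b_k)^{\otimes d}$. Put $A(t)=\prod_j(1+\kappa\zeta(t_j/k))$. Up to a uniform error $O(k^{-\infty})$, which is negligible because $\varpi$ is integrable,
$$\mathcal F(\nu_1-\nu_0)=(A-1)\Psi_0+\tfrac12k^{-\beta}(A-\lambda)\big(\Psi_0(\cdot+k\xi)+\Psi_0(\cdot-k\xi)\big).$$

Consider first the set $\{\min_j|t_j|\le k/64\}$. Within this set, $A=1$ on $G_k$ by (a), and $A=\lambda$ on $\pm k\xi+G_k$ by (b). By (15), its contribution to the bound in Lemma 3 is $O(k^{-\infty})$.

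On the complement, $|A-1|+|A-\lambda|\lesssim\kappa$ and $\varpi(t)\lesssim k^{-2(d-1)\gamma}|t_1|^{-2\gamma}$. By (I), the contribution is
$$\lesssim\kappa^2k^{-2(d-1)\gamma}\int_{|t_1|>k/64}|t_1|^{-2\gamma}dt_1\lesssim\kappa^2k^{-D_2}.$$
With $k=n^{1/D_2}$, the $\chi^2$ divergence for one observation is $O(1/n)$. The two-point bound ([15], Theorem 2.2) gives a risk $\gtrsim k^{-2\beta}$. This completes the proof of Theorem 2. ∎

## 7 Results on oscillatory integrals

For $t\ne0$, write $\omega=t/|t|$ and
$$E_k(t)=e^{i\pi(d-1)/4}\big(kR|t|/2\pi\big)^{(d-1)/2}e^{-ikR|t|}.$$
We use the following classical facts. For (II)–(IV), see [14], Chapters VIII and IX. The bounds are uniform in $R\in[R_{\min},R_{\max}]$, and in any additional smooth parameter ranging over a compact set.

**(I)** If $f\in L^2(\mathbb S)$ is supported in $\{\omega_1\ge c\}$ with $c>0$, then (2) and Plancherel's formula give
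$$\sup_\tau\int|\Psi_{f,R}(\tau,s)|^2ds\lesssim_c\|f\|_2^2 .$$
Covering $\mathbb S$ by caps yields the bound of Agmon and Hörmander [1]: $\int_{|t|\le T}|\Psi_{f,R}|^2\lesssim T\|f\|_2^2$ for all $f\in L^2(\mathbb S)$.

**(II)** If $f$ is smooth, then uniformly on compact subsets of $\mathbb R^d\setminus\{0\}$,
$$E_k(t)\Psi_{f,R}(kt)=f(\omega)+i^{d-1}e^{-2ikR|t|}f(-\omega)+O(1/k).$$
Moreover, $\Psi_{f,R}$ decays faster than any power outside every closed double cone whose interior contains the support of $f$.

**(III)** If a smooth real phase $\Phi$ has nondegenerate Hessian on the support of $b\in C_c^\infty(\mathbb R^m)$, then $\int e^{ik(\Phi(s)+x\cdot s)}b(s)ds=O(k^{-m/2})$ uniformly in $x$.

**(IV)** If $\partial_1\partial_2\Phi\ne0$ on the support of $b\in C_c^\infty(\mathbb R^2)$, then the kernel $e^{ik\Phi}b$ defines an operator of norm $O(k^{-1/2})$ on $L^2(\mathbb R)$.

**(V)** If a family of functions on a cube is bounded in every $C^m$, then $\|g\|_{C^m}\lesssim_{m,\vartheta}\|g\|_{L^2}^\vartheta$ on this family, for all $m$ and all $\vartheta\in(0,1)$. This is the Gagliardo–Nirenberg inequality.

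The next lemma extends the expansion (II) to rough densities and rough test functions.

**Lemma 4.** *Consider a sequence along which $k\to\infty$, $R\in[R_{\min},R_{\max}]$, $f\to f_\infty$ in $L^2(\mathbb S)$, and $v_1,v_2$ are bounded in $L^2_{\rm loc}(\mathbb R\setminus\{0\})$. Then for every $\chi\in C_c^\infty((\mathbb R\setminus\{0\})^d)$ and all $i,j$,*
$$\int\chi(t)\,v_1(t_i)\,v_2(t_j)\,\big[E_k(t)\Psi_{f,R}(kt)-f_\infty(\omega)\big]dt\to0 .$$

*Proof.* We first show that the integrals containing $E_k\Psi_{f,R}(k\cdot)$ and $f_\infty$ are $O(\|f\|_2)$ and $O(\|f_\infty\|_2)$ respectively, uniformly in $k$.

If $i\ne j$, this follows from Cauchy–Schwarz and (I). If $i=j$, then $v_1v_2$ is locally bounded in $L^1$. It is therefore enough to bound, uniformly in $t_i$, the integral over the remaining variables $t_{-i}$. The Hessian of $|t|$ in $t_{-i}$ has determinant $t_i^2/|t|^{d+1}\ne0$. By (III),
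$$\sup_{t_i}\ \sup_{x\in\mathbb S}\Big|\int\chi(t)E_k(t)e^{ikRt\cdot x}dt_{-i}\Big|\lesssim1,$$
and integration against $f(x)\sigma(dx)$ gives the first bound. The second holds because, for fixed $t_i\ne0$, the map $t_{-i}\mapsto\omega$ parametrizes a hemisphere.

By these bounds and density, we may assume that $f=f_\infty$ is a fixed smooth function. By (II), it remains to show that
$$\int\chi(t)f(-\omega)\,e^{-2ikR|t|}\,v_1(t_i)v_2(t_j)\,dt\to0 .$$
If $i=j$, integrate by parts in a variable $t_l$ with $l\ne i$, using $\partial_l|t|\ne0$. If $i\ne j$, freeze the other variables and apply (IV), using $\partial_i\partial_j|t|=-t_it_j/|t|^3\ne0$. ∎
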